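\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,booktabs,graphicx}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Distributed Online Convex Optimization with Nonseparable
Constraints: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns networked agents that face nonseparable costs and
time-varying constraints. Pan, Lei, Zuo, Bian, and Li state that their
belief consensus algorithm has regret and cumulative constraint
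violation (\textsc{ccv}) of order
$T^c+\frac{\sqrt N}{1-\sigma}T^{1-c}$ for every $c\in(0,1)$, where $T$
is the horizon, $N$ the number of agents, and $1-\sigma$ the spectral
gap. That statement is false: their algorithm can have linear
\textsc{ccv}. We prove the stated rates, under the same assumptions and
feedback, for a different algorithm. The proof telescopes one potential
and invokes no theorem on self-contracted curves or convex body
chasing. The constants do not depend on the dimension $d$, except for a
factor $\sqrt{\ln 2d}$ in the \textsc{ccv} when $c=1/2$ and $T<d^3$,
which no algorithm can remove in general. For a fixed dimension and
network, the same proof gives $O(\sqrt T)$ regret with $O(\ln T)$
\textsc{ccv}.
\end{abstract}

\section{Introduction}
In distributed online convex optimization (\textsc{d-oco}), several
agents act before the current cost is known, and their total cost is
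compared with that of the best fixed action \cite{zinkevich}. When
constraints also arrive online, a second measure of performance is the
cumulative constraint violation (\textsc{ccv}), in which slack in one
round does not offset a violation in another.

Pan \emph{et al.} \cite{pan} consider \emph{nonseparable} costs and
constraints, which depend on the whole joint action. Their main result
(Theorems 1 and 2 of the February 2026 version, to which we refer
throughout) asserts that a primal--dual method, \textsc{dopbc}, has
regret and \textsc{ccv} both $O(B_c)$, where
\begin{equation}\label{eq:target}
B_c\triangleq T^c+\kappa T^{1-c},\qquad
\kappa\triangleq\frac{\sqrt N}{1-\sigma}.
\end{equation}
\emph{This assertion is false, so it cannot be proved as printed.} The
argument in \cite{pan} estimates a signed sum of constraint values and
then treats it as a sum of positive parts. A one-variable example gives
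\textsc{dopbc} a \textsc{ccv} of at least $T/2$. We therefore keep the
model, the metrics, and the rate \eqref{eq:target}, and change the
algorithm.

The idea is to follow the regularized leader over the points not yet
ruled out, and to average over a random center of the regularizer.
Cutting off the current action raises the value of the regularized
problem. With a fixed center the rise may be only quadratic in the
violation, but after averaging it is at least linear. The usual regret
calculation then controls the violation as well.

\paragraph{Contribution}
Theorems~\ref{thm:ccv} and~\ref{thm:regret} establish the rate
\eqref{eq:target} for every $c\in(0,1)$, including its network factor.
They follow from two short lemmas and need no Slater point, dual bound,
or consensus error recursion. The result differs from the assertion of
\cite{pan} in two respects, and both are forced. The algorithm must
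change (Proposition~\ref{prop:false}), and at $c=1/2$ the \textsc{ccv}
must carry a factor $\sqrt{\ln 2d}$ for some horizons below $d^3$
(Proposition~\ref{prop:lower}).

\paragraph{Related Works}
Table~\ref{tab:summary} lists the closest bounds, all for one agent.
Sinha and Vaze \cite{sv} obtain $O(\sqrt T\ln T)$ \textsc{ccv}. We know
of two proofs that remove the logarithm in every fixed dimension.
Sarkar and Sinha \cite{ss} lift the nested projection method of
\cite{vs} to a self-contracted curve and apply the finite-length
theorem of \cite{st}. Sarkar and Chakrabartty \cite{sc} combine the
nested body chaser of \cite{bubeck} with a loss test and restarts.
Here, the work of those geometric theorems is done by the triangle
inequality in the exponent of a density. A sequel \cite{sequel} to
\cite{pan} assumes Slater's condition and uses a weaker metric that
permits cancellation across rounds.

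Our ingredients have precedents. Charging movement to an averaged
optimal value is the Steiner point argument \cite{bubeck,sellke}, and
averaged regularized minimizers are used to chase nested sets in
\cite{mg}. The density comparison is familiar from perturbed leaders
\cite{kv} and objective perturbation \cite{cms}, and smoothed potentials
from \cite{alst}. A weight that grows exponentially with the violation
appears in \cite{sv}. Interleaving copies of a learner to absorb delay
is due to \cite{wo}. Our lower bound joins the fresh coordinates of
\cite{sv} to a stop-or-continue argument of the kind used in \cite{sc}.

\begin{table}[ht]
\centering
\caption{Bounds for one agent and convex costs. Here $C_d$ depends on
$d$, and $\rho_d=\sqrt{d\ln 2d}$.}
\label{tab:summary}
\resizebox{\linewidth}{!}{
\begin{tabular}{llll}
\toprule
Refs & Regret & \textsc{ccv} & Tool\\
\midrule
\cite{sv} & $O(\sqrt T)$ & $O(\sqrt T\ln T)$ & Lyapunov function\\
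\cite{bmv} & $O(\sqrt T)$ & $O(T^{1/3})$, $d=2$ & planar geometry\\
\cite{ss} & $O(\sqrt T)$ & $O(C_d\sqrt T)$ & self-contraction\\
\cite{sc} & $O(\rho_d\sqrt T)$ & $O(\rho_d\sqrt T)$ & body chasing\\
Here & $O(\sqrt T)$ & $O(\min\{d\ln T,\sqrt{T\ln T}\})$
 & one potential\\
\bottomrule
\end{tabular}}
\end{table}

\section{Problem Formulation}
The model is that of \cite{pan}. Agents $1,\dots,N$ are the vertices of
an undirected graph and exchange messages with their neighbors once per
round. In round $t\le T$, agent $i$ picks a point of a compact convex
set $\X_i\subset\R^{d_i}$. These points form the joint action
$a_t\in\X\triangleq\prod_i\X_i\subset\R^d$. A cost $f_t:\X\to\R$ and
constraints $g_t=(g_{1,t},\dots,g_{m,t}):\X\to\R^m$ are then revealed.
A point $x\in\X$ is \emph{feasible} if $g_{k,t}(x)\le0$ for all $k,t$.
As in \cite{pan}, the benchmark requires that such a point exist.

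\begin{definition}[Static Regret]
With $a^\star$ a minimizer of $\sum_tf_t$ over the feasible points,
$\mathcal R_S(T)\triangleq\sum_{t=1}^T(f_t(a_t)-f_t(a^\star))$.
\end{definition}

\begin{definition}[Cumulative Constraint Violation]
Writing $[r]^+=\max\{r,0\}$, set
$\mathcal C_k(T)\triangleq\sum_{t=1}^T[g_{k,t}(a_t)]^+$.
\end{definition}

\section{Distributed Online Learning with Averaged Projections}
Let $D>0$ bound the diameter of $\X$, and translate so that $0\in\X$.
Let $\theta\in\R^d$ have density
\[
\rho(\theta)\propto e^{-d\|\theta\|/D}.
\]
Then $\E\theta=0$, and $\|\theta\|$ has the Gamma law with shape $d$ and
scale $D/d$. Hence $\E\|\theta\|^2=(1+1/d)D^2$ and
\begin{equation}\label{eq:moment}
\E\|x-\theta\|^2\le3D^2\qquad(x\in\X).
\end{equation}
For a nonempty compact convex $K\subseteq\X$, a vector $z\in\R^d$, and
$\lambda>0$, define the \emph{potential} and the \emph{belief}
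\begin{align*}
\Phi(K,z,\lambda)&\triangleq\E\min_{x\in K}
 \Big\{\ip zx+\frac\lambda2\|x-\theta\|^2\Big\},\\
\pi(K,z,\lambda)&\triangleq\E\,\mathcal P_K(\theta-z/\lambda)\in K,
\end{align*}
where $\mathcal P_K$ is Euclidean projection. Completing the square
shows that $\mathcal P_K(\theta-z/\lambda)$ attains the minimum. Both
quantities are deterministic.

Let $\tau$ be the diameter of the graph, with $\tau=1$ if $N=1$. In
round $t$ all agents hold the same state $(K_t,z_t,\lambda_t)$, and each
plays its block of $a_t=\pi(K_t,z_t,\lambda_t)$. Let $k_t$ be the first
index maximizing $g_{k,t}(a_t)$, and put
\begin{gather*}
p_t=\nabla f_t(a_t),\quad q_t=\nabla g_{k_t,t}(a_t),\quad
\gamma_t=g_{k_t,t}(a_t),\\
v_t=\frac{[\gamma_t]^+}{G_gD},\qquad
\psi_t=\max\Big\{\frac{v_t}d,\frac{v_t^2}2\Big\},
\end{gather*}
where $G_g$ is the gradient bound in Assumption~\ref{ass:reg}. These data
are used $\tau$ rounds later, when everyone has received them:
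\begin{equation}\label{eq:update}
\begin{aligned}
K_{t+\tau}&=\{x\in K_t:\gamma_t+\ip{q_t}{x-a_t}\le0\},\\
z_{t+\tau}&=z_t+p_t,\\
\lambda_{t+\tau}&=(1+\psi_t/4)\lambda_t.
\end{aligned}
\end{equation}
By convexity no cut removes a feasible point, so $a^\star\in K_t$ for
all $t\le T+\tau$.

\begin{algorithm}[t]
\caption{Averaged Projections with a Common Belief}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $c\in(0,1)$, $T$, $\X$, $D$, $G_g$, $\tau$.
\State \textbf{Initialization:}
$(K_t,z_t,\lambda_t)=(\X,0,T^c/\tau)$ for $1\le t\le\tau$.
\For{$t=1,\dots,T$, each agent $i$ in parallel}
\State Send to the neighbors the gradient blocks computed or first
received in round $t-1$.
\State If $t>\tau$, assemble $p_{t-\tau},q_{t-\tau}$ and obtain
$(K_t,z_t,\lambda_t)$ from \eqref{eq:update}.
\State Play block $i$ of $a_t=\pi(K_t,z_t,\lambda_t)$.
\State Evaluate $g_t(a_t)$ and block $i$ of $p_t$ and of $q_t$.
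\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, a block computed in round $t$ reaches the
agents at distance $r$ at the start of round $t+r$. By induction, all
agents can carry out \eqref{eq:update} on time and hold the same state.
A message contains at most one pair of blocks per agent, hence at most
$2d$ gradient entries. As in \textsc{dopbc}, an agent queries only the
constraint values and its own gradient blocks, at its own belief.

\paragraph{Assumptions}
We use the assumptions of \cite{pan}, omitting the bounded dual domain.

\begin{assumption}[Regularity]\label{ass:reg}
All $f_t$ and $g_{k,t}$ are convex. On $\X$ they satisfy
$\|\nabla f_t\|\le G_f$ and $\|\nabla g_{k,t}\|\le G_g$, with
$G_f,G_g>0$.
\end{assumption}

\begin{assumption}[Network Connectivity]\label{ass:net}
The graph is connected. There is a symmetric, positive semidefinite,
doubly stochastic matrix $W$, whose off-diagonal entries vanish outside
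the edges, with second largest eigenvalue $\sigma<1$. For $N=1$ take
$\sigma=0$.
\end{assumption}

The matrix $W$ is needed only to compare our bounds with
\eqref{eq:target}, through the following inequality, derived in the
Appendix:
\begin{equation}\label{eq:diam}
\tau\le\tau^{5/4}\le4\kappa.
\end{equation}

\begin{remark}[Computation]
The belief is an integral of projections, which we take to be evaluated
exactly. A round therefore costs more local computation than a round of
\textsc{dopbc} or of \cite{sv,ss}. We make no claim about running time.
\end{remark}

\subsection{Theoretic Analysis}
Assumptions~\ref{ass:reg} and~\ref{ass:net} are in force, and the
constants in $O(\cdot)$ depend only on $c,D,G_f,G_g$. The first lemma
describes how the potential responds to a new cost and to a cut. The
second adds up these responses.

\begin{lemma}[One-Step Stability]\label{lem:stable}
Fix $\lambda>0$ and omit it from the notation. For nonempty compact
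convex sets $K'\subseteq K\subseteq\X$ and $z,p\in\R^d$,
\begin{equation}\label{eq:smooth}
-\frac{\|p\|^2}{2\lambda}\le
\Phi(K,z+p)-\Phi(K,z)-\ip p{\pi(K,z)}\le0.
\end{equation}
Moreover, with $s=\|\pi(K',z)-\pi(K,z)\|$,
\begin{equation}\label{eq:cut}
\Phi(K',z)-\Phi(K,z)\ge
\lambda\max\Big\{\frac{Ds}d,\frac{s^2}2\Big\}.
\end{equation}
\end{lemma}

\begin{lemma}[Drift Analysis]\label{lem:drift}
Let $\Lambda\triangleq\sum_{t=T+1}^{T+\tau}\lambda_t$.
Algorithm~\ref{alg:main} satisfies $\psi_t\le1$ for all $t$, and
\begin{equation}\label{eq:master}
\mathcal R_S(T)+\frac{D^2}2\Lambda\le
2D^2T^c+\frac32\tau G_f^2T^{1-c}.
\end{equation}
\end{lemma}

Both theorems are read off from \eqref{eq:master}. The regret is at least
$-G_fDT$, so the weights grow only polynomially, although each violation
multiplies one of them. This bounds the \textsc{ccv}. Dropping $\Lambda$
bounds the regret.

\begin{theorem}[Cumulative Constraint Violation]\label{thm:ccv}
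Let $\ell\triangleq\ln(2+2G_fT/D)$. For all $c\in(0,1)$, $T\ge1$, and
$k\le m$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:ccv}
\mathcal C_k(T)\le G_gD\min\big\{10\,d\tau\ell,\ \sqrt{20\,\tau T\ell}\big\}.
\end{equation}
In particular, if $c\ne1/2$ or $T\ge d^3$, then
\[
\mathcal C_k(T)=O\Big(T^c+\frac{\sqrt N}{1-\sigma}T^{1-c}\Big).
\]
In the remaining case, $\mathcal C_k(T)=O(B_{1/2}\sqrt{\ln2d})$.
\end{theorem}

\begin{theorem}[Static Regret]\label{thm:regret}
For all $c\in(0,1)$ and $T\ge1$, Algorithm~\ref{alg:main} satisfies
\begin{align*}
\mathcal R_S(T)&\le2D^2T^c+\frac32\tau G_f^2T^{1-c}\\
&=O\Big(T^c+\frac{\sqrt N}{1-\sigma}T^{1-c}\Big).
\end{align*}
\end{theorem}

The next two propositions are not used in the proofs of the theorems.
They show why the assertion of \cite{pan} had to be amended.

\begin{proposition}[Failure of \textsc{dopbc}]\label{prop:false}
Fix any dual cap $\Lambda_{\max}\in(0,\infty]$. There are instances with
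$D=2$, $G_f=G_g=1$, $\sigma=0$, and a point at which every constraint
equals $-1$, on which \textsc{dopbc} has
\begin{enumerate}
\item $\mathcal C_1(T)=\lceil T/2\rceil$, for any given $c$, $N$, and $T$;
\item $\mathcal R_S(T)\ge N^2$, for $c=1/2$ and $T=N^2$, although
$B_{1/2}\le2N^{3/2}$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Necessity of the Logarithm]\label{prop:lower}
Let $N=m=1$, $G_f=1$, and $G_g=\sqrt2$. For infinitely many $T$ there is
a $d\in[T,2T]$ such that the following holds on the unit ball of $\R^d$.
Every algorithm, possibly randomized, with expected regret at most
$T^{2/3}$ on all instances has
$\E\,\mathcal C_1(T)\ge\frac1{12}\sqrt{T\ln T}$ on some instance.
\end{proposition}

\begin{remark}
If constants may depend on $d$, then \eqref{eq:target} is attained for
all $c$ and $T$ without exception. If they may not, no algorithm has
both regret and \textsc{ccv} of order $\sqrt T$, and the order
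$\sqrt{T\ln T}$ in \eqref{eq:ccv} is optimal at $c=1/2$.
\end{remark}

\section{Conclusion}
The rates announced in \cite{pan} fail for \textsc{dopbc}, but averaged
projections attain them, up to a dimension factor at $c=1/2$ that cannot
be avoided. One inequality, \eqref{eq:master}, yields both the regret
and the violation bound.

Two questions are left open here. One is whether logarithmic violation
in fixed dimension is possible with a single projection per round. The
other is the best dependence on $d$ in the first term of \eqref{eq:ccv}.

\appendix

\subsection{Proof of Lemma~\ref{lem:stable}}
Let $F(x)=\ip zx+\frac\lambda2\|x-\theta\|^2$, and let $x_\theta$ and
$x'_\theta$ minimize $F$ over $K$ and $K'$. By strong convexity,
\begin{equation}\label{eq:strong}
F(y)\ge F(x_\theta)+\frac\lambda2\|y-x_\theta\|^2\qquad(y\in K).
\end{equation}
Since $\ip pw+\frac\lambda2\|w\|^2\ge-\|p\|^2/(2\lambda)$ for every $w$,
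the number
\[
\min_{y\in K}\{F(y)+\ip py\}-F(x_\theta)-\ip p{x_\theta}
\]
is at least $-\|p\|^2/(2\lambda)$. Taking $y=x_\theta$ shows that it is at
most $0$. Expectations give \eqref{eq:smooth}, and in particular
$\nabla_z\Phi=\pi$.

Put $h(z)=\Phi(K',z)-\Phi(K,z)$, so that $\|\nabla h(z)\|=s$. Taking
$y=x'_\theta$ in \eqref{eq:strong} and applying Jensen's inequality gives
$h(z)\ge\lambda s^2/2$. For the linear bound, complete the square to get
\[
h(z)=\frac\lambda2\int\big(\dist(w,K')^2-\dist(w,K)^2\big)\,
\rho\Big(w+\frac z\lambda\Big)\,\mathrm dw.
\]
The integrand is nonnegative because $K'\subseteq K$. By the triangle
inequality, replacing $z$ by $z+p$ multiplies the density by at most
$e^{d\|p\|/(\lambda D)}$. Therefore
\[
h(z+p)\le e^{d\|p\|/(\lambda D)}h(z).
\]
Letting $p\to0$ in the direction of $\nabla h(z)$ yields
$s\le\frac d{\lambda D}h(z)$, which completes \eqref{eq:cut}.
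\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:drift}}
\paragraph*{Step 1 (One round)}
Write $\Phi_t=\Phi(K_t,z_t,\lambda_t)$. Fix $t$ and let
\begin{gather*}
y=\pi(K_{t+\tau},z_t,\lambda_t),\qquad s=\|y-a_t\|,\\
h=\Phi(K_{t+\tau},z_t,\lambda_t)-\Phi_t.
\end{gather*}
As $y\in K_{t+\tau}$, we have $\gamma_t\le\ip{q_t}{a_t-y}\le G_gs$. Thus
$v_t\le s/D\le1$ and $\psi_t\le1$. Now \eqref{eq:cut} gives
\begin{gather*}
\frac h2\ge\frac{\lambda_tD^2\psi_t}2=2D^2(\lambda_{t+\tau}-\lambda_t),\\
\frac h2\ge\frac{\lambda_ts^2}4\ge G_fs-\frac{G_f^2}{\lambda_t}.
\end{gather*}
The potential is nondecreasing in $\lambda$. Using this, then
\eqref{eq:smooth}, and then the sum of the last two inequalities,
\begin{align*}
\Phi_{t+\tau}-\Phi_t
&\ge\Phi(K_{t+\tau},z_t+p_t,\lambda_t)-\Phi_t\\
&\ge h+\ip{p_t}y-\frac{G_f^2}{2\lambda_t}\\
&\ge h+\ip{p_t}{a_t}-G_fs-\frac{G_f^2}{2\lambda_t}\\
&\ge\ip{p_t}{a_t}+2D^2(\lambda_{t+\tau}-\lambda_t)
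 -\frac{3G_f^2}{2\lambda_t}.
\end{align*}

\paragraph*{Step 2 (Telescoping)}
Sum over $t=1,\dots,T$. The first $\tau$ potentials are nonnegative, the
first $\tau$ weights add up to $T^c$, and every $\lambda_t\ge T^c/\tau$.
Hence
\begin{align*}
\sum_{t=T+1}^{T+\tau}\Phi_t\ge{}&\sum_{t=1}^T\ip{p_t}{a_t}
 +2D^2(\Lambda-T^c)\\
&-\frac32\tau G_f^2T^{1-c}.
\end{align*}
On the other hand, $a^\star\in K_t$ and
$\sum_{t=T+1}^{T+\tau}z_t=\sum_{t=1}^Tp_t$, so \eqref{eq:moment} gives
\[
\sum_{t=T+1}^{T+\tau}\Phi_t\le
\sum_{t=1}^T\ip{p_t}{a^\star}+\frac32D^2\Lambda.
\]
Since $\mathcal R_S(T)\le\sum_t\ip{p_t}{a_t-a^\star}$ by convexity, the
two estimates imply \eqref{eq:master}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:ccv}}
We claim that $\sum_{t\le T}\psi_t\le10\tau\ell$. For $T<\tau$ this
follows from $\psi_t\le1$. For $T\ge\tau$, put $b=G_fT/D$ and insert
$\mathcal R_S(T)\ge-G_fDT$ in \eqref{eq:master} to obtain
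\[
\Lambda/T^c\le4+2b+3b^2\le(2+2b)^2=e^{2\ell}.
\]
Since $\ln(1+\psi/4)\ge\psi/5$ on $[0,1]$ and the logarithm is concave,
\begin{align*}
\frac15\sum_{t=1}^T\psi_t
&\le\sum_{t=1}^T\ln\frac{\lambda_{t+\tau}}{\lambda_t}
=\sum_{t=T+1}^{T+\tau}\ln\frac{\tau\lambda_t}{T^c}\\
&\le\tau\ln\frac\Lambda{T^c}\le2\tau\ell.
\end{align*}
This proves the claim. Hence $\sum_tv_t\le10d\tau\ell$ and
$\sum_tv_t^2\le20\tau\ell$. As $\mathcal C_k(T)\le G_gD\sum_tv_t$, the
Cauchy--Schwarz inequality gives \eqref{eq:ccv}.

It remains to compare with $B_c$, which is at least $2\sqrt{\kappa T}$
and at least $T^{\max\{c,1-c\}}$. We use \eqref{eq:diam} in each case.
\begin{itemize}
\item If $c\ne1/2$, then $\tau\ell\le\max\{\tau^{5/4},\ell^5\}$ gives
$\sqrt{\tau T\ell}\le2\sqrt{\kappa T}+\ell^{5/2}\sqrt T=O(B_c)$.
\item If $c=1/2$ and $T\ge d^3$, then
$d\tau\ell\le4\kappa T^{1/3}\ell=O(B_c)$.
\item If $c=1/2$ and $T<d^3$, then $\sqrt{\tau T\ell}\le B_c\sqrt\ell$
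and $\ell=O(\ln2d)$. \hfill$\blacksquare$
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:regret}}
Drop the term with $\Lambda\ge0$ from \eqref{eq:master} and apply
\eqref{eq:diam}. \hfill$\blacksquare$

\subsection{Derivation of Inequality \eqref{eq:diam}}
The case $\tau=1$ is trivial. Otherwise choose $i,j$ at distance $\tau$.
Then $(W^{\tau-1})_{ij}=0$, so
\[
\frac1N\le\Big\|W^{\tau-1}-\frac{\mathbf1\mathbf1^\top}N\Big\|
=\sigma^{\tau-1}\le e^{-(1-\sigma)(\tau-1)}.
\]
Thus $\tau\le(1+\ln N)/(1-\sigma)\le4N^{1/4}/(1-\sigma)$. Multiply by
$\tau^{1/4}\le N^{1/4}$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:false}}
We recall \textsc{dopbc}, with step size $\alpha=T^{-c}$. Each agent
holds a belief in $\X$, initialized arbitrarily, and a multiplier,
initialized at $0$. In round $t$, agent $i$ forms their $W$-averages
$\hat x$ and $\hat\mu$ and plays $[\hat x]_i$. Its next belief is
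$\hat x$ with block $i$ replaced by
\[
\mathcal P_{\X_i}\big([\hat x]_i
-\alpha\nabla_i(f_t+\hat\mu^\top g_t)(\hat x)\big).
\]
Its next multiplier is the projection of $\hat\mu+\alpha g_t(\hat x)$
onto $[0,\Lambda_{\max}]^m$.

Take $m=1$, the complete graph, $W=\mathbf1\mathbf1^\top/N$,
$\X_1=[-1,1]$, and $\X_i=\{0\}$ for $i>1$. Identify a point of $\X$ with
its first coordinate $x$, and start all beliefs at $1$. In both examples
every constraint equals $-1$ at $x=-1$.

1) Let $f_t(x)=-x$. Let $g_t(x)=x$ for odd $t$ and $g_t(x)=-1$ for even
$t$. While the beliefs equal $1$, the multipliers are $0$ in odd rounds
and $\min\{\alpha,\Lambda_{\max}\}$ in even rounds. Thus
$\hat\mu\nabla g_t=0$ in every round, and agent $1$ moves to
$\mathcal P_{[-1,1]}(1+\alpha)=1$. By induction $a_t=1$ throughout, and
each odd round contributes a violation of $1$.

2) Let $f_t(x)=x$ and $g_t(x)=-1$. The action equals the mean belief.
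Only agent $1$ takes a step, so this mean falls by at most
$\alpha/N=1/T$ per round. Hence $a_t\ge0$ for all $t\le T$, while
$a^\star=-1$. The regret is at least $T=N^2$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:lower}}
For an integer $J\ge1$, let $n=5^{4J}$, $T=Jn$, and $d=J+T$. Since
$T^2\le5^{9J}$, we have $T^{2/3}\le5^{3J}$ and $\ln T\le9J$. Name the
coordinates $u_1,\dots,u_J,w_1,\dots,w_T$. Split the rounds into
consecutive phases $I_1,\dots,I_J$ of length $n$, draw independent
uniform signs $\xi_t$, and set
\[
f_t=-5^{j-J}u_j,\qquad g_t=\frac{u_j}{\sqrt n}-\xi_tw_t\qquad(t\in I_j).
\]
Let $x^j$ have $u_j=1/\sqrt2$, $w_t=\xi_t/\sqrt{2n}$ for $t\in I_j$, and
all other coordinates $0$. It is a unit vector at which every $g_t$
vanishes, so it is feasible.

Put $U_j=\E\sum_{t\in I_j}u_j(a_t)$. Replacing the costs after phase $j$
by zero does not affect the actions up to the end of that phase. On this
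modified instance, compare the algorithm with $x^j$. Each phase $i<j$
contributes at least $-5^{i-J}n$ to the regret, so
\[
5^{j-J}\Big(\frac n{\sqrt2}-U_j-\frac n4\Big)\le T^{2/3}\le5^{-J}n.
\]
Therefore $U_j\ge(\frac1{\sqrt2}-\frac14-\frac15)n\ge n/4$ for every $j$.
On the unmodified instance, $\xi_t$ is independent of $a_t$, and hence
\begin{align*}
\E\,\mathcal C_1(T)&\ge\sum_{t=1}^T\E\,g_t(a_t)
=\sum_{j=1}^J\frac{U_j}{\sqrt n}\\
&\ge\frac{\sqrt{JT}}4\ge\frac{\sqrt{T\ln T}}{12}.
\end{align*}
Some fixed choice of signs attains this bound. \hfill$\blacksquare$

\end{document}
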